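# Unconditional Lower Bounds on the Complexity of Probabilistic Inference by Digit-Symmetric Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwisthout and Bodlaender showed that INFERENCE in a probabilistic network $\mathcal B$, whose moralised graph $\mathbf{G_M}$ has treewidth $t$, cannot be decided in time $f(\mathbf{G_M})\cdot\|\mathcal B\|^{o(t/\log t)}$ unless the ETH fails. The ETH was refuted in 2026. We prove their bound *without the logarithmic factor and without any complexity assumption* for digit-symmetric arithmetic circuits. These circuits may use subtraction and arbitrary constants, but must treat the digit positions of the values alike. They need size $\|\mathcal B\|^{\Omega(t)}$ on an explicit planar family, and size $\|\mathcal B\|^{\Omega(t/\sqrt{\log t})}$ on every moralised graph that excludes a fixed minor. We also prove that the technique that refuted the ETH can be carried out by such circuits. For unrestricted algorithms, we rule out the exponent $o(t)$ under the assumption that the permanent requires exponential time.

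## 1 Introduction

A probabilistic network describes a joint distribution by a directed acyclic graph and one conditional probability table for each node. The INFERENCE problem asks for the probability that a given variable takes a given value. If every variable has $d$ values and the moralised graph has treewidth $t$, variable elimination and clique tree propagation [17] use about $d^{t+1}$ operations per node. The question is whether the exponent has to grow linearly with $t$.

Kwisthout and Bodlaender [15] transferred a lower bound of Marx [19] from constraint satisfaction to inference. They concluded that an exponent $o(t/\log t)$ would contradict the Exponential Time Hypothesis (ETH). In October 2026, however, OpenAI [22] and Anthropic [2] gave subexponential algorithms for 3SAT; see Gaspers [12] for a short proof. The theorem of [15] therefore no longer excludes any algorithm.

Some lower bounds survive. The assumption FPT $\neq$ W[1] excludes running times $2^{o(t)}n^{O(1)}$, with an effective little-o, for several graph problems [20]. It also excludes bounded exponents for constraint satisfaction on recursively enumerable classes of unbounded submodular width [16]. Neither kind of result bounds the growth of the exponent of the input size. One can also assume that $k$-CLIQUE has no $f(k)n^{o(k)}$ algorithm, and the reduction of [15] then excludes the exponent $o(t)$. But that assumption was itself justified by the ETH [4].

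Unconditional bounds are known for homomorphism polynomials, which are closely related to inference. They hold for monotone circuits [14], for single tensor networks [3], and for circuits that are invariant under all renamings of the values [7]. In the first two models the exponent is proportional to the treewidth for every graph of bounded degree. The new algorithms do better than that on sparse expanders, so these models cannot tell us whether the same ideas beat treewidth on all networks.

In this paper we prove a tight lower bound in a model that does contain those ideas. Write each value as a string of $\ell$ digits in a fixed base. We consider arithmetic circuits whose gates span a space that is unchanged when the digit positions are permuted, in the same way for all variables. This group has only $d^{O(\log\log d)}$ elements, compared with $d!$ renamings. We obtain three results.

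- Digit-symmetric circuits need size $d^{\Omega(t)}$ on planar networks in which every node has at most two parents. They need size $d^{\Omega(t/\sqrt{\log t})}$ on *every* planar moralised graph, and more generally whenever a fixed minor is excluded. They need size $d^{\Omega(\sqrt t)}$ on every graph. No hypothesis is used.
- Digit-symmetric circuits achieve size $d^{o(t)}$ on expanders of bounded degree. We show this by making the algorithm of [2, 12] symmetric.
- An unrestricted algorithm with exponent $o(t)$, even for our planar networks alone, would compute the $n\times n$ permanent in time $O(2^{\varepsilon n})$ for every $\varepsilon>0$. The best bounds we know of have the form $2^{n-\Omega(n)}$ [24].

The first result is the main one. To our knowledge, it is the first unconditional lower bound with exponent linear in the treewidth for a model known to contain the refutation of the ETH. Table 1 compares the results.

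| Study | Topic | Model | Assumptions | Result |
|---|---|---|---|---|
| Marx [19] | binary CSP | any algorithm | ETH (refuted) | no exponent $o(t/\log t)$ |
| Kwisthout and Bodlaender [15] | inference | any algorithm | ETH (refuted) | no exponent $o(t/\log t)$ |
| Komarath et al. [14], Austrin et al. [3] | homomorphism polynomials | models beaten by [2, 22] | none | exponent $\Omega(t)$ |
| Theorem 3.2 | inference | digit-symmetric circuits | none | exponent $\Omega(t)$ in the worst case |
| Theorem 3.3 | inference | any algorithm | the permanent needs exponential time | no exponent $o(t)$ |

Table 1: Lower bounds in terms of the treewidth $t$

Section 2 fixes the notation and the model. Section 3 states the theorems and explains the method, Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Preliminaries

Logarithms are binary. For a node $v$ of a directed acyclic graph $\mathbf G=(\mathbf V,\mathbf A)$, the *family* $F(v)$ consists of $v$ and its parents. A *sink* is a node without children.

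**Definition 2.1 (probabilistic network).** *A probabilistic network $\mathcal B$ consists of a directed acyclic graph $\mathbf G$, a finite set of values for each node, and a conditional probability table (CPT) $\theta_v$ for each node $v$. The table has an entry for every assignment to $F(v)$, and gives a distribution on the values of $v$ for every assignment to its parents. An assignment $\mathbf a$ to $\mathbf V$ has probability $\prod_v\theta_v(\mathbf a|_{F(v)})$.*

INFERENCE

**Instance:** A network $\mathcal B$ with rational CPTs, a node $X$, a value $x$, and a rational number $\tau$.

**Question:** Does $\Pr(X=x)\ge\tau$ hold?

For algorithms, $\|\mathcal B\|$ is the length of the encoding. For circuits, it is the number of CPT entries.

In the *moralised graph* $\mathbf{G_M}$, two nodes are adjacent if they belong to a common family. A *tree decomposition* of a graph assigns sets of vertices, called bags, to the nodes of a tree. Every edge must lie in a bag, and the bags containing any one vertex must form a non-empty subtree. The *treewidth* tw is the least possible size of a largest bag, minus one.

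Our hard networks are oriented grids. For a power of two $k\ge2$, the graph $\mathbf D_k$ has nodes $(i,j)$ with $1\le i\le k$ and $1\le j\le 3k\log k$. It has arcs from $(i,j)$ to $(i+1,j)$ and to $(i,j+1)$, whenever these exist. There is one sink, and every node has at most two parents. Moralisation adds one diagonal to each unit square, so the moralised graph is planar. Its treewidth is exactly $k$: it contains a $k\times k$ grid, and in the column-by-column order adjacent nodes are at most $k$ places apart.

As in [6], we regard inference as the evaluation of a polynomial in the CPT entries. Fix a base $q\ge2$, let $\Sigma=\{0,\dots,q-1\}$, and let every node take its values in $\Sigma^\ell$. Thus $d=q^\ell$.

An *arithmetic circuit* has input gates holding indeterminates or constants, gates that form linear combinations of any number of earlier gates, and gates that multiply two earlier gates. Constants and coefficients are arbitrary complex numbers. The *size* is the number of gates and wires. If a group $\mathcal G$ permutes the indeterminates, the circuit is *$\mathcal G$-symmetric* when the linear span of the polynomials computed by its gates is invariant under $\mathcal G$.

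**Definition 2.2 (digit-symmetric inference circuit).** *An inference circuit for $(\mathbf G,q,\ell)$ has the CPT entries as its indeterminates. For all valid CPTs, it outputs the probability that every sink has the value $1^\ell$. It is digit-symmetric if it is $S_\ell$-symmetric, where $S_\ell$ permutes the digit positions of all values simultaneously.*

If $\mathbf G$ has a single sink $X$, the output is the marginal $\Pr(X=1^\ell)$.

Variable elimination is digit-symmetric, since $S_\ell$ permutes the entries of each intermediate table. It remains so if tables are multiplied by a recursive fast matrix multiplication scheme with one level per digit. In that case the products are permuted, and the linear gates add nothing to the span.

Symmetry under a large subgroup is almost as good as symmetry under the whole group. If a circuit is symmetric under a subgroup of index $i$, then the union of $i$ translates of it is symmetric under the whole group.

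We use the following standard consequences of Schur–Weyl duality [11, Lectures 4, 6 and 15]. Here $H$ denotes Shannon entropy.

**Lemma 2.3.** *Let $E$ be a complex vector space of dimension at most $N$. Then $E^{\otimes n}$ is a direct sum of subspaces $I_\mu$, indexed by partitions $\mu=(\mu_1\ge\mu_2\ge\cdots)$ of $n$, with the following properties.*

1. *$I_\mu$ lies in the span of the tensors $x_1\otimes\dots\otimes x_n$ in which some vector $u_1$ fills $\mu_1$ positions, some vector $u_2$ fills $\mu_2$ further positions, and so on.*
2. *Every $S_n$-invariant subspace $W$ is the direct sum of the spaces $W\cap I_\mu$. If $W\cap I_\mu\ne0$, then $\dim W\ge 2^{nH(\mu/n)}(n+N)^{-2N^2}$.*

*Proof.* Let $I_\mu$ be the isotypic component of the irreducible $S_n$-module $[\mu]$. As a $\mathrm{GL}(E)$-module it is generated by its vectors of weight $\mu$, which gives (1).

For (2) it remains to estimate $\dim[\mu]$, where $\mu$ has at most $N$ parts. With $l_i=\mu_i+N-i$ for $1\le i\le N$, the Frobenius formula gives
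$$\dim[\mu]=\frac{n!\prod_{i<j}(l_i-l_j)}{\prod_i l_i!}\ge\frac{n!}{\prod_i\mu_i!}(n+N)^{-N^2}.$$
The multinomial coefficient is at least $2^{nH(\mu/n)}(n+1)^{-N}$. □

We also use Khintchine's inequality: for independent uniform signs, $\mathbb E\,|\sum_i\pm a_i|\ge\frac12(\sum_i a_i^2)^{1/2}$.

## 3 Approach

The result we improve is the following.

**Theorem 3.1 (Kwisthout and Bodlaender [15]).** *The ETH fails if, for some computable $f$, INFERENCE has an algorithm with running time $f(\mathbf{G_M})\cdot\|\mathcal B\|^{o(t/\log t)}$, where $t=\mathrm{tw}(\mathbf{G_M})$.*

Our main theorem removes both the hypothesis and the logarithmic factor for digit-symmetric circuits.

**Theorem 3.2 (Inference Lower Bound).** *Fix a base $q\ge2$ and a directed acyclic graph $\mathbf G$ with $t=\mathrm{tw}(\mathbf{G_M})\ge2$. As $d=q^\ell$ tends to infinity, every digit-symmetric inference circuit for $(\mathbf G,q,\ell)$ has at least $d^{\,h-o(1)}$ gates, where*

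- *(a) $h=t/36$ if $\mathbf G$ is one of the graphs $\mathbf D_k$;*
- *(b) $h=c_{\mathbf K}\,t/\sqrt{\log t}$ if $\mathbf{G_M}$ excludes a graph $\mathbf K$ as a minor, with $c_{\mathbf K}>0$ depending only on $\mathbf K$;*
- *(c) $h=\sqrt t/7$ in all cases.*

*In particular, there is no function $f$ for which all networks have digit-symmetric inference circuits of size $f(\mathbf{G_M})\cdot\|\mathcal B\|^{o(t)}$, even if the base may depend on the graph.*

For unrestricted algorithms we still need an assumption. The next theorem has a weaker premise than Theorem 3.1. Its conclusion implies the failure of the ETH [9] and, to our knowledge, is open.

**Theorem 3.3 (Unrestricted Algorithms).** *Suppose that, for some function $f$, INFERENCE on the graphs $\mathbf D_k$ can be decided in time $f(\mathbf{G_M})\cdot\|\mathcal B\|^{o(t)}$. Then for every $\varepsilon>0$ the permanent of an $n\times n$ matrix over $\{-1,0,1\}$ can be computed in time $O(2^{\varepsilon n})$.*

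The last theorem shows the strength of the model.

**Theorem 3.4 (Symmetric Upper Bound).** *For every $\varepsilon>0$ there is a constant $C$ with the following property. If every node of $\mathbf G=(\mathbf V,\mathbf A)$ has at most $\Delta$ parents, then for all $\ell\ge1$ there is a digit-symmetric inference circuit for $(\mathbf G,2,\ell)$ of size at most $|\mathbf V|\cdot d^{\,\varepsilon|\mathbf A|+C(\Delta+1)}$.*

For acyclic orientations of cubic expanders we have $|\mathbf A|=O(t)$, so the exponent is $o(t)$. Hence the linear bound of Theorem 3.2(a) cannot hold for all graphs.

The proof of Theorem 3.2 starts from the fact that a small circuit writes its output as a short sum of products. Each product splits the CPTs into two large sets.

Now place positive and negative charges on the CPTs, and route them through the moralised graph. The routing turns the output into an identity matrix. It turns a product into a matrix of low rank whenever the two sides of the product carry a large net charge. This is the rank method of Nisan and Wigderson [21], with the imbalance argument developed by Raz [23] and by Limaye, Srinivasan and Tavenas [18].

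On its own the method fails for circuits, because for any one choice of charges many splits are neutral. We therefore multiply the determinants belonging to *many* choices. The resulting polynomial vanishes to high order on tensors of low rank across any of the splits. Orders of vanishing constrain Young diagrams [8], and Young diagrams control dimensions through entropy, as in the quantum functionals of Christandl, Vrana and Zuiddam [5]. It follows that a symmetric circuit pays for the *average* net charge of a split.

It remains to make this average large for all balanced splits at once. On a grid we use charges at all scales, an idea familiar from the matching theorem of Ajtai, Komlós and Tusnády [1].

## 4 Complexity of Inference

A *charge* on an undirected graph with vertex set $\mathbf V$ is a function $z:\mathbf V\to\mathbb Q$. We write $z(\mathbf S)=\sum_{v\in\mathbf S}z(v)$. The charge is *routable* if there are paths with positive rational weights such that, for every vertex $v$,

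- the paths starting at $v$ have total weight $\max(z(v),0)$;
- the paths ending at $v$ have total weight $\max(-z(v),0)$;
- the paths containing $v$ have total weight at most 1.

Given $\mathbf U\subseteq\mathbf V$, a set $\mathbf S\subseteq\mathbf V$ is *balanced* if $|\mathbf U|/3\le|\mathbf S\cap\mathbf U|\le2|\mathbf U|/3$.

**Definition 4.1 (flux).** *A graph has flux at least $h$ if there are a set $\mathbf U$ of at least two vertices and routable charges $z_1,\dots,z_m$ such that $\frac1m\sum_i|z_i(\mathbf S)|\ge h$ for every balanced set $\mathbf S$.*

Repetitions are allowed, so any finite distribution with rational probabilities may be used in place of the list.

We first show that flux bounds the size of circuits. Let $\mathbf U,z_1,\dots,z_m$ witness that $\mathbf{G_M}$ has flux at least $h$, and let $\kappa$ be a common denominator of all path weights. Replace a path of weight $w$ by $\kappa w$ copies. Then $z_i$ is represented by a collection of $P_i$ paths, with at most $\kappa$ through any vertex. Put $R_i=q^{P_i}$.

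Let $E_v$ be the vector space with a basis vector $e_{\mathbf a}$ for every $\mathbf a\in(\Sigma^\kappa)^{F(v)}$, and let $E_{\mathbf S}=\bigotimes_{v\in\mathbf S}E_v$. Define
$$T=\sum_{\mathbf a\in(\Sigma^\kappa)^{\mathbf V}}\ \bigotimes_{v\in\mathbf V}e_{\mathbf a|_{F(v)}}\ \in E_{\mathbf V}.$$
The numbers $N=\dim E_{\mathbf V}$ and $n_0=m\prod_iR_i$ do not depend on $\ell$.

**Lemma 4.2.** *For every $i$ there is a linear map $M_i:E_{\mathbf V}\to\mathbb C^{R_i\times R_i}$ such that $M_i(T)$ is the identity matrix and*
$$\operatorname{rank}M_i(x\otimes y)\le R_i\,q^{-\kappa|z_i(\mathbf S)|}$$
*for all $\mathbf S\subseteq\mathbf V$, $x\in E_{\mathbf S}$ and $y\in E_{\mathbf V\setminus\mathbf S}$.*

*Proof.* At each vertex, reserve a different one of the $\kappa$ digits for each path through it. Call an assignment to a set of vertices *consistent* if all unreserved digits are zero and digits reserved for the same path are equal. Consecutive vertices of a path share a family. Hence an assignment to $\mathbf V$ is consistent exactly when its restriction to every family is consistent. Such assignments correspond to choices of one digit per path.

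Define a linear map on $E_v$ as follows. If $\mathbf a$ is inconsistent, send $e_{\mathbf a}$ to zero. Otherwise send it to a basis vector indexed by the digits of the paths that start or end at $v$. If there are no such paths, the target space is $\mathbb C$.

Let $M_i$ be the tensor product of these maps. The vertices of positive charge index the rows, and those of negative charge index the columns. Both index sets consist of one digit per path, and $M_i(T)$ is the identity.

Suppose that $\alpha$ paths start in $\mathbf S$ and $\beta$ paths end in $\mathbf S$, so that $\alpha-\beta=\kappa z_i(\mathbf S)$. Up to the order of rows and columns, $M_i(x\otimes y)$ is the Kronecker product of a $q^\alpha\times q^\beta$ matrix and a $q^{P_i-\alpha}\times q^{P_i-\beta}$ matrix. Its rank is at most $q^{\min(\alpha,\beta)+P_i-\max(\alpha,\beta)}=R_iq^{-|\alpha-\beta|}$. □

The next lemma combines all $m$ matrices.

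**Lemma 4.3.** *Let $n$ be a positive multiple of $n_0$. Suppose that*
$$T^{\otimes n}\in\sum_{\mathbf S\text{ balanced}}W_{\mathbf S}\otimes E_{\mathbf V\setminus\mathbf S}^{\otimes n},$$
*where each $W_{\mathbf S}\subseteq E_{\mathbf S}^{\otimes n}$ is an $S_n$-invariant subspace. Then some $W_{\mathbf S}$ has dimension at least $q^{\kappa hn}(n+N)^{-2N^2}$.*

*Proof.* The polynomial
$$\Phi(X)=\prod_{i=1}^m\bigl(\det M_i(X)\bigr)^{n/(mR_i)}$$
on $E_{\mathbf V}$ is homogeneous of degree $n$, and $\Phi(T)=1$. Let $\widehat\Phi$ be the linear functional on $E_{\mathbf V}^{\otimes n}$ that maps $X_1\otimes\dots\otimes X_n$ to the coefficient of $s_1\cdots s_n$ in $\Phi(\sum_js_jX_j)$. Then $\widehat\Phi(T^{\otimes n})=n!\ne0$.

So $\widehat\Phi$ does not vanish on $W_{\mathbf S}\otimes E_{\mathbf V\setminus\mathbf S}^{\otimes n}$ for some balanced $\mathbf S$. By Lemma 2.3, there are a partition $\mu$ with $W_{\mathbf S}\cap I_\mu\ne0$, vectors $u_1,u_2,\ldots\in E_{\mathbf S}$, and tensors $X_j=x_j\otimes y_j$ such that
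$$\widehat\Phi(X_1\otimes\dots\otimes X_n)\ne0. \tag{1}$$
Here $y_j\in E_{\mathbf V\setminus\mathbf S}$, and each $u_r$ fills $\mu_r$ of the positions $x_1,\dots,x_n$. We show that $\mu/n$ has large entropy.

Put $N_i=q^{\kappa|z_i(\mathbf S)|}$, which is an integer. Fix $r\ge1$ and let $J$ be the set of positions filled by $u_1,\dots,u_r$. For any numbers $s_j$, the tensor $X'=\sum_{j\in J}s_jX_j$ is a sum of at most $r$ tensors of the form $x\otimes y$. Lemma 4.2 gives
$$\operatorname{rank}M_i(X')\le R_i\min(1,r/N_i).$$
For matrices $A$ and $B$, the degree of $\det(sA+B)$ in $s$ is at most the rank of $A$. Therefore the total degree of $\Phi(\sum_js_jX_j)$ in the variables $s_j$ with $j\in J$ is at most $\frac nm\sum_i\min(1,r/N_i)$. By (1) this degree is at least $|J|$. Thus
$$\frac{\mu_1+\dots+\mu_r}{n}\le\frac1m\sum_{i=1}^m\min(1,r/N_i)\qquad\text{for all }r\ge1. \tag{2}$$

Let $\nu$ be the average of the uniform distributions on $\{1,\dots,N_i\}$, for $i=1,\dots,m$. It is non-increasing, and the right side of (2) equals $\nu_1+\dots+\nu_r$. So $\nu$ majorises $\mu/n$. Since entropy is Schur-concave and concave,
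$$H(\mu/n)\ge H(\nu)\ge\frac1m\sum_i\log N_i\ge\kappa h\log q.$$
Lemma 2.3(2) completes the proof. □

**Theorem 4.4.** *If $\mathbf{G_M}$ has flux at least $h$, then for fixed $\mathbf G$ and $q$ every digit-symmetric inference circuit for $(\mathbf G,q,\ell)$ has at least $d^{\,h-o(1)}$ gates.*

*Proof.* Let $\ell$ be large, and let $n$ be the largest multiple of $n_0$ with $\kappa n<\ell$. Then $\kappa n=\ell-O(1)$. Divide the first $\kappa n$ digits into $n$ blocks of length $\kappa$, and let $S_n\le S_\ell$ permute the blocks. Call a value *live* if all its remaining digits are 1. So $1^\ell$ is live and $0^\ell$ is not.

We first remove the normalisation of the CPTs. Introduce an indeterminate $y_v(\mathbf a)$ for every assignment $\mathbf a$ of live values to $F(v)$, and substitute as follows.

- If $v$ is not a sink and $\mathbf a$ is live, set $\theta_v(\mathbf a)=y_v(\mathbf a)$.
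- If $v$ is a sink and $\mathbf b$ is a live assignment to its parents, set $\theta_v(1^\ell,\mathbf b)=\sum_{a\text{ live}}y_v(a,\mathbf b)$.
- Set all other entries to zero, except that the entries in which $v$ has the value $0^\ell$ are chosen to make each conditional distribution sum to one.

For small positive $y$ these are valid CPTs. A node can be live only if its parents are live, and every node has a directed path to a sink. Hence the output is
$$\sum_{\mathbf a\text{ live}}\ \prod_{v}y_v(\mathbf a|_{F(v)}). \tag{3}$$
This holds on a non-empty open set of real points, so it is an identity of polynomials. The substitution commutes with $S_n$. The span $W$ of the substituted gate polynomials is therefore $S_n$-invariant, and its dimension is at most the number of gates.

For a polynomial $g$ and $\mathbf S\subseteq\mathbf V$, let $g_{\mathbf S}$ be the part of $g$ that has degree one in the indeterminates $y_v$ for each $v\in\mathbf S$, and degree zero in all others. Splitting values into blocks identifies the space of such parts with $E_{\mathbf S}^{\otimes n}$. It identifies (3) with $T^{\otimes n}$. The space $W_{\mathbf S}=\{g_{\mathbf S}:g\in W\}$ is $S_n$-invariant and has dimension at most $\dim W$.

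We claim that, for every gate $g$ and every $\mathbf R$ with $|\mathbf R\cap\mathbf U|\ge|\mathbf U|/3$,
$$g_{\mathbf R}\in\sum_{\mathbf S\subseteq\mathbf R,\ \mathbf S\text{ balanced}}W_{\mathbf S}\otimes E_{\mathbf R\setminus\mathbf S}^{\otimes n}.$$
We use induction along the circuit. The claim is immediate if $\mathbf R$ is balanced, so assume that $|\mathbf R\cap\mathbf U|>2|\mathbf U|/3>1$. An input gate is affine in $y$, so $g_{\mathbf R}=0$. Linear combinations preserve the claim. For a product gate,
$$(gg')_{\mathbf R}=\sum_{\mathbf R'\subseteq\mathbf R}g_{\mathbf R'}\otimes g'_{\mathbf R\setminus\mathbf R'}.$$
In each term, one of $\mathbf R'$ and $\mathbf R\setminus\mathbf R'$ contains more than a third of $\mathbf U$, and the induction hypothesis applies to that factor. This proves the claim.

Apply the claim to the output gate with $\mathbf R=\mathbf V$. Lemma 4.3 gives $\dim W\ge q^{\kappa hn}(n+N)^{-2N^2}=d^{\,h-o(1)}$. □

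We now turn to lower bounds on flux.

**Lemma 4.5.** *If $k\ge2$ is a power of two, then the $k\times 3k\log k$ grid has flux at least $k/36$.*

*Proof.* Take $\mathbf U=\mathbf V$ and divide the grid into $3\log k$ squares of side $k$. Let $\mathbf S$ be balanced, and let $p_B$ be its density in the square $B$. For uniformly random $B$, put
$$\alpha=\mathbb E\,p_B(1-p_B),\qquad\beta=\operatorname{Var}p_B.$$
The mean $p=\mathbb E\,p_B$ lies in $[1/3,2/3]$, so $\alpha+\beta=p(1-p)\ge2/9$. We define two random charges, neither of which depends on $\mathbf S$.

The *global* charge is $z=(1_B-1_{B'})/k$ for independent uniform squares $B$ and $B'$. If $B\ne B'$, join corresponding vertices of the two squares along their row, with weight $1/k$. Each row contains $k$ paths, so $z$ is routable. Moreover,
$$\mathbb E|z(\mathbf S)|=k\,\mathbb E|p_B-p_{B'}|\ge k\,\mathbb E(p_B-p_{B'})^2=2k\beta.$$

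The *local* charge uses the Haar basis. For $a=2,4,\dots,k$, divide a square into cells of side $a$. Each cell supports three Haar functions with values $\pm1/a$. The first has opposite signs on the left and right halves. The second has opposite signs on the upper and lower halves. The third has the product of these signs. Together with the normalised constant function, the Haar functions form an orthonormal basis on the square.

Each Haar function, and its negative, is routable inside its cell. To see this, pair vertices of opposite sign at distance $a/2$ along rows (along columns for the second type), and give each path weight $1/a$.

A *level* consists of the Haar functions of one type and one side length in a square. There are $3\log k$ levels, and functions in the same level have disjoint supports. Choose a uniformly random level independently in each square. Let $z$ be the sum of all functions in the chosen levels, with independent uniform signs. The supports are disjoint, so $z$ is routable.

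Let $k^2Y_B$ be the sum of $\psi(\mathbf S)^2$ over the functions $\psi$ chosen in $B$. By Parseval's identity, the sum over all levels of $B$ is $k^2p_B(1-p_B)$. Hence the $Y_B$ are independent, lie in $[0,1/4]$, and have means $p_B(1-p_B)/(3\log k)$. Their sum $Y$ satisfies
$$\mathbb EY=\alpha\le\tfrac14,\qquad\mathbb EY^2\le\alpha^2+\alpha/4\le\alpha/2.$$
Khintchine's inequality and the inequality $\sqrt y\ge y-y^2$ for $y\ge0$ give
$$\mathbb E|z(\mathbf S)|\ge\frac k2\,\mathbb E\sqrt Y\ge\frac{k\alpha}4.$$

Finally, use the global and the local charge with probability $1/2$ each. Then $\mathbb E|z(\mathbf S)|\ge k(\alpha+\beta)/8\ge k/36$. □

**Lemma 4.6.** *A graph of treewidth $t\ge2$ has flux at least $\sqrt t/7$.*

*Proof.* Every graph of treewidth $t$ has a set of $t+1$ vertices that is *well-linked*: any two of its subsets of equal size $s$ are joined by $s$ vertex-disjoint paths (see [13]). Let $\mathbf U$ be a subset of even size $2u\ge t$. Choose a uniformly random pairing of $\mathbf U$, and put charges $+1$ and $-1$ on each pair in random order. The resulting charge is routable.

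Let $Y\le u$ be the number of pairs split by a balanced set $\mathbf S$. Each pair is split with probability at least $4/9$. By Khintchine's inequality,
$$\mathbb E|z(\mathbf S)|\ge\tfrac12\,\mathbb E\sqrt Y\ge\frac{\mathbb EY}{2\sqrt u}\ge\frac{2\sqrt u}9\ge\frac{\sqrt t}7.\qquad\square$$

The main theorem follows by combining these estimates with Theorem 4.4.

*Proof of Theorem 3.2.* A lower bound on the flux of a minor also holds for the graph itself. Indeed, put the charge of each vertex of the minor on one representative of its branch set, and lift the paths through the branch sets. A vertex in the branch set of $v$ lies only on lifts of paths through $v$.

Part (a) now follows from Lemma 4.5 and Theorem 4.4. Part (c) follows from Lemma 4.6 and Theorem 4.4. On $\mathbf D_k$ we have $\|\mathcal B\|\le|\mathbf V|d^3$, so the circuits have size at least $\|\mathcal B\|^{k/108-o(1)}$. This proves the last assertion of the theorem.

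For (b), a graph of treewidth $t$ without a $\mathbf K$-minor has an $r\times r$ grid minor with $r=\Omega_{\mathbf K}(t)$ [10]. Bounded values of $t$ are covered by (c), so assume that $r$ is large. Let $k$ be the largest power of two with $k\le r/(4\sqrt{\log r})$.

Take $\lfloor r/k\rfloor$ consecutive horizontal bands of height $k$ in the grid, and reserve a margin of $k$ columns on each side. Join consecutive bands by $k$ nested U-turns, alternately in the right and the left margin. This gives a grid minor with $k$ rows and
$$\lfloor r/k\rfloor(r-2k)\ge r^2/(4k)\ge3k\log k$$
columns. By Lemma 4.5 the flux is at least $k/36=\Omega_{\mathbf K}(t/\sqrt{\log t})$, and Theorem 4.4 applies. □

The same graphs $\mathbf D_k$ can carry the Laplace expansion of a permanent.

*Proof of Theorem 3.3.* Fix $k$, put $L=3k\log k$, and suppose that INFERENCE on $\mathbf D_k$ takes time $O(\|\mathcal B\|^a)$ with $a\ge1$. Let $A$ be the given matrix. By adding an identity block, we may assume that $L$ divides $n$. Replace each entry $-1$ by $2\cdot n!$. The original permanent can be recovered modulo $2\cdot n!+1$, and the entries are now non-negative.

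Divide the rows into $L$ equal groups, and the columns into $k$ equal groups $C_1,\dots,C_k$. For a set $R$ of $n/L$ columns, let $w_j(R)$ be the permanent of the submatrix on row group $j$ and columns $R$. Then
$$\operatorname{per}A=\sum\prod_{j=1}^Lw_j(R_j),$$
where the sum is over the tuples $(R_1,\dots,R_L)$ that cover all columns.

Since $eL\le k^6$, there are at most $(eL)^{n/L}\le2^{2n/k}$ sets $R$. Dynamic programming computes all $w_j(R)$ in time $2^{3n/k}n^{O(1)}$. Let $Z_j=\sum_Rw_j(R)$. If some $Z_j$ is zero, so is the permanent. Otherwise, give node $(i,j)$ of $\mathbf D_k$ values $(R,Y,\beta)$, with $Y\subseteq C_i$ and $\beta\in\{0,1\}$, generated as follows.

- If $i=1$, draw $R$ with probability $w_j(R)/Z_j$. Otherwise copy $R$ from $(i-1,j)$.
- Let $Y$ be the union of $R\cap C_i$ and the set $Y$ of $(i,j-1)$, if that node exists.
- Let $\beta=1$ exactly when $Y=C_i$ and the node $(i-1,j)$, if it exists, has $\beta=1$.

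The sink keeps only $\beta$. It has value 1 exactly when the $L$ sets drawn in the first row cover all columns. This event has probability $\operatorname{per}A/\prod_jZ_j$.

Each node has at most $2^{3n/k+1}$ values, so the network has size $2^{9n/k}n^{O(1)}$ and can be written down within that time. Binary search on the threshold finds $\operatorname{per}A$ with $n^{O(1)}$ calls. The total time is $2^{9an/k}n^{O(1)}$. By assumption, $a/k$ can be made arbitrarily small. □

It remains to prove Theorem 3.4. The identity below, and the recursion that uses it, are due to [2] and are presented in [12]. Our addition is to run the recursion in all digit positions at once while preserving symmetry.

**Lemma 4.7 ([12, Lemma 8]).** *For $x,y,u,v\in\{0,1\}^b$, the function $[x=v][y=u]$ is a sum $T_{\rm row}+T_{\rm col}$ with the following property. The matrix of $T_{\rm row}$ indexed by $(x,y)$ and $(u,v)$, and the matrix of $T_{\rm col}$ indexed by $(x,u)$ and $(y,v)$, both have rank at most $12^{b/2}\le2^{1.8b}$.*

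A *stack* is a sequence of loopless multigraphs $H_1,\dots,H_\ell$, called layers, on the same $K$ vertices. Every edge carries a bit. Every vertex has a table of indeterminates, indexed by the bits of its incident edges in all layers. The *value* of the stack is the sum, over all choices of bits, of the product of the selected entries. The *group* of the stack consists of the permutations of $\{1,\dots,\ell\}$ that only exchange equal layers. It acts on the entries.

Let $w_j$ be the number of edges of $H_j$, and let $p_j$ be its maximum degree plus one. Put $w=\sum_jw_j$ and $p=\sum_jp_j$, so that $p\ge\ell$.

**Lemma 4.8.** *For every $\varepsilon>0$ there is a constant $C$ such that the value of every stack has a circuit of size at most $K2^{\varepsilon w+Cp}$ that is symmetric under the group of the stack.*

*Proof.* For $\varepsilon=1$, enumerate all choices of bits and multiply the entries in a fixed order of the vertices. It now suffices to show that, if the statement holds for some $\varepsilon\le1$ with constant $C$, then it holds for $0.96\varepsilon$. Let $g$ be a large integer depending on $\varepsilon$ and $C$. Throughout the construction, equal layers are treated identically.

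Place the vertices independently and uniformly in the cells of a $g\times g$ array. In layer $j$, consider the number of edges between two given cells, or inside one given cell. Its mean is at most $2w_j/g^4$. Its variance is at most $2w_jp_j$, because disjoint edges are placed independently. The maximum $b_j$ of these at most $g^4$ numbers therefore satisfies
$$\mathbb E\,b_j\le\frac{2w_j}{g^4}+\sqrt{2g^4w_jp_j}\le\Bigl(2+\frac1g\Bigr)\frac{w_j}{g^4}+g^9p_j.$$
Fix a placement for which
$$b:=\sum_jb_j\le\Bigl(2+\frac1g\Bigr)\frac w{g^4}+g^9p. \tag{4}$$

Add to each cell a vertex whose constant table is 1 if all its bits are zero, and 0 otherwise. Add edges between these vertices until any two cells in different rows and different columns are joined by exactly $b_j$ edges in layer $j$. This does not change the value.

The array has $Q=\binom g2^2\le g^4/4$ rectangles. Give each end of an edge on a diagonal of a rectangle its own copy of the bit. For each rectangle and each layer, equality of the copies is expressed by a factor $[x=v][y=u]$. Here $x,y$ belong to the upper corners, and $x,u$ to the left corners. Expand all these factors by Lemma 4.7. The value becomes a sum of $2^{Q\ell}$ terms.

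Fix one term, and give each factor in layer $j$ weight $b_j$. By exchanging rows and columns if necessary, assume that factors of type $T_{\rm row}$ have at least half of the total weight $Qb$. Write every factor as a sum, over a label, of a function of its upper corners times a function of its lower corners. The label needs at most $\lceil1.8b_j\rceil$ bits for $T_{\rm row}$, and at most $2b_j$ bits in either case.

Now merge each row of the array into one vertex, summing out the bits that occur only in that row. This gives a stack on $g$ vertices. Its edges are the label bits and the old edges between different cells of the same column. Its parameters satisfy
$$w'\le1.9\,Qb+Q\ell+g^3b,\qquad p'\le g^3b+\ell.$$
The old vertices of one row involve at most $g^3b$ bits. Compute the product of their entries for each choice of these bits, and then form each entry of the new table as a linear combination of the products. For all rows together this takes size $O((K+g^2)4^{g^3b})$. Feed the new tables into the circuit for the new stack, which has size at most $g2^{\varepsilon w'+Cp'}$.

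Consider the subgroup of the original group that preserves the choices between $T_{\rm row}$ and $T_{\rm col}$ in this term. Its index is at most $2^{Q\ell}$. It permutes the products and the new table entries, and it is contained in the group of the new stack. So the circuit for the term is symmetric under this subgroup. Adding at most $2^{Q\ell}$ translates makes it symmetric under the original group.

Do this for every term and add up the terms. The final sum gate does not enlarge the span. Up to a factor $O_g(K)$, the size is at most $2$ raised to the power
$$\varepsilon w'+Cp'+2g^3b+2Q\ell\ \le\ \bigl(0.475\,\varepsilon g^4+(C+3)g^3\bigr)b+(C+3Q)\ell.$$
By (4), the coefficient of $w$ is at most $(2+1/g)(0.475\varepsilon+(C+3)/g)$. This is at most $0.96\varepsilon$ for large $g$. All other terms are $O(p)$, with a constant depending only on $\varepsilon$ and $C$. □

*Proof of Theorem 3.4.* Form a multigraph with one vertex per CPT. For every node $v$ that is not a sink, join the CPTs whose families contain $v$ by a path. The multigraph has $|\mathbf A|$ edges and maximum degree at most $2(\Delta+1)$.

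Take the stack of $\ell$ copies of this multigraph, so that each edge carries a copy of a value in $\{0,1\}^\ell$. Set a table entry to zero if two copies of the same variable disagree. Otherwise set it to the corresponding CPT entry, with sinks fixed to $1^\ell$. This substitution commutes with $S_\ell$, and the value of the stack is the required probability. Apply Lemma 4.8 with $w=|\mathbf A|\ell$ and $p\le(2\Delta+3)\ell$. □

## 5 Conclusion

Digit-symmetric circuits can carry out the technique that refuted the ETH, and they beat treewidth by an unbounded factor on sparse expanders. Nevertheless, their worst-case exponent for inference is $\Theta(t)$. Within this model, the bound of [15] thus holds without its hypothesis and without its logarithmic loss. Planarity, which [15] names as a property that an algorithm might exploit, saves at most a factor $O(\sqrt{\log t})$ in the exponent.

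We have not proved an unconditional bound for unrestricted algorithms or circuits. For algorithms, our bound rests on the hardness of the permanent. Two questions also remain within the model. On square grids, the exponent lies between $\Omega(t/\sqrt{\log t})$ and $O(t)$. On sparse expanders, it lies between $\Omega(\sqrt t)$ and $o(t)$.
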